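# Minimax Group Selection for General Convex Smooth Functions, and a Conditional Computational Gap Caused by Weak Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how strong a group of features must be before it can be selected under a general convex smooth objective. There are $n$ independent samples and $m$ groups of size $g$, at most $k$ of them active. The task is to select every group of norm at least $\gamma$ and no inactive group. We assume fixed restricted strong convexity constants on a fixed, sufficiently large multiple of $k$ groups, population smoothness $r\ge2$, sub-exponential gradient noise, and $n\gtrsim k(g+\log m)$. Put $\psi_j=(\sqrt{gj\log m}+j\log m)/n$ and $b=(kg/n)^{r-1}$. For $k\ge2$ and large $m\ge k^3$, we prove that (1) if weaker active groups are allowed, the minimax threshold is $\gamma^2\asymp\psi_k+b$; (2) with $\Delta$ weak groups, a forward–backward algorithm making $O(\log n)$ passes over the data succeeds when $\gamma^2\gtrsim(1+\Delta)\psi_1+b$; (3) this is minimax for $\Delta=0$, provided $k$ groups of norm $2\gamma$ fit in the parameter ball; and (4) for unrestricted $\Delta$, the term $k\psi_1$ is necessary for polynomial tests of degree $O(\log m)$. Under the bipartite planted clique conjecture, and for polynomially related sizes, that term is also necessary in polynomial time, up to a factor $\log^{3/2}m$.

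**Keywords:** group sparsity; forward–backward greedy algorithm; support recovery; minimax rate; statistical–computational gap

**MSC:** 62C20; 62J07; 68Q17; 90C25

## 1. Introduction

Feature selection asks which entries of an unknown parameter are nonzero. In its grouped form, the $d=mg$ coordinates are divided into $m$ known groups of size $g$. We observe independent copies $Z_1,\dots,Z_n$ of $Z$, and a loss $\ell$ defines

$$Q(\beta)=\mathbb E\,\ell(\beta;Z),\qquad Q_n(\beta)=\frac1n\sum_i\ell(\beta;Z_i).$$

The target $\beta^*$ minimizes $Q$ and has at most $k$ nonzero groups. Most methods try to approximate the solution of

$$\min_\beta Q_n(\beta)\quad\text{s.t.}\quad\|\beta\|_{2,0}\le k.\tag{1}$$

Selection guarantees for the group Lasso and Group-OMP rest on coherence or irrepresentable conditions [2,3]. Zhang's forward–backward algorithm (FoBa) needs only sparse eigenvalue conditions, because it can delete earlier mistakes [4]. It was extended to general convex smooth functions in [5,6], and to groups by Qian et al. [7] and by Peng, Zheng and Huang [1].

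The bounds for Group-FoBa-OMP in [1] involve the number of weak features and the gradient of the objective at a restricted minimizer. They leave three questions open. How much does grouping lower the signal needed for selection? What does a general loss cost in comparison with least squares? Do weak groups really interfere with the selection of strong ones?

To make these questions precise, write $\beta_j$ for the $j$th group of $\beta$ and set

$$F^*=\{j:\beta_j^*\neq0\},\qquad F_\gamma=\{j:\|\beta^*_j\|\ge\gamma\},\qquad\Delta=|F^*\setminus F_\gamma|.$$

A selection $\hat F$ is **$\gamma$-correct** if $F_\gamma\subseteq\hat F\subseteq F^*$. For $\Delta=0$, this is exact support recovery. With $r\ge2$ the order of smoothness of $Q$, define

$$\psi_j=\frac{\sqrt{gj\log m}+j\log m}{n},\qquad b=\Big(\frac{kg}{n}\Big)^{r-1}.\tag{2}$$

Table 1 gives our answers under restricted strong convexity on order $k$ groups, sub-exponential gradient noise, and $n\gtrsim k(g+\log m)$.

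**Table 1.** Order of the smallest feasible $\gamma^2$, for $k\ge2$ and large $m\ge k^3$.

| | Any selector | Polynomial-time selector |
|---|---|---|
| No weak groups¹ | $\psi_1+b$ | $\psi_1+b$ |
| Weak groups allowed | $\psi_k+b$ | $k\psi_1+b$ ² |

¹ The lower bound assumes that $k$ groups of norm $2\gamma$ fit in the parameter ball.
² Necessity of $k\psi_1$ is conditional on bipartite planted clique, requires polynomially related sizes, and holds up to $\log^{3/2}m$.

There are four contributions. (1) We show that undetectable weak groups can cancel the evidence for a much stronger group, and we find the exact order of this effect. (2) We show that it creates a conditional computational gap. The ratio $k\psi_1/\psi_k$ has order $\min\{\sqrt k,1+\sqrt{g/\log m}\}$, so the gap needs both large groups and weak groups. (3) We identify $b$ as the price of a general loss, with no logarithmic slack. (4) We attain the whole last column with one forward–backward algorithm that uses only sample gradients.

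Several ingredients have precedents. The rate $\psi_1$ is known for Gaussian sequence models [8], and for least squares with known noise variance by exhaustive search [9]. Terms like $b$, and bias reduction through independent copies, come from the estimation of smooth functionals [10–13]. Hidden sparse nuisance vectors underlie the lower bounds of [14], and [15] gives related limits for ungrouped variables. Our hard instance embeds the detection problem behind sparse PCA and biclustering [16–18].

## 2. Materials and Methods

### 2.1. Algorithm

For a set $T$ of groups, let $V_T$ be the space of vectors supported on $T$, and let $\beta_T$ be the projection of $\beta$ onto it. Norms are Euclidean or operator norms. We assume that $\nabla Q=\mathbb E\nabla\ell$, where $\nabla\ell$ may be a subgradient, and that

$$\nabla Q(\beta^*)=0,\qquad|F^*|\le k,\qquad\|\beta^*\|\le R,\qquad1\le R\le n,\qquad m\ge2.$$

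Let $\mathcal B=\{\|\beta\|\le5R\}$ and $q=\lceil r\rceil-2$. The following conditions are required on $V_T\cap\mathcal B$ whenever $|T|\le s$.

**(A1) Restricted strong convexity constants (RSCCs).**
$$\tfrac{\rho_-}2\|\beta'-\beta\|^2\le Q(\beta')-Q(\beta)-\langle\nabla Q(\beta),\beta'-\beta\rangle\le\tfrac{\rho_+}2\|\beta'-\beta\|^2.$$

**(A2) Smoothness.** If $r>2$, the derivatives of $Q|_{V_T}$ of orders $2,\dots,q+1$ have norm at most $K$, and the last is Hölder with exponent $r-q-1$ and constant $K$. If $r=2$, nothing is added to (A1).

**(A3) Noise.** For unit $u\in V_T$ and $y\ge2$, we have $\|\langle u,\nabla\ell(\beta;Z)-\nabla Q(\beta)\rangle\|_{L^y}\le Ky$.

A loss and a distribution with these properties form an *admissible problem*. Define

$$\bar\rho=\rho_+\big(1+(q+3)^24^{q+1}\big),\quad\rho=\frac{\rho_-}{\bar\rho},\quad\eta=\frac{\rho^2}{4000},\quad N=\Big\lceil\frac3\rho\log\frac1\eta\Big\rceil.$$

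Throughout, $s=\bar sk$ for a fixed integer $\bar s\ge N+3$. Positive constants $c,C$ depend only on $\rho_\pm,K,r,\bar s$.

**The population map.** To keep restricted minimizers inside $\mathcal B$, put

$$\Omega(\beta)=\rho_+R^2(\|\beta\|/R-1)_+^{q+3},\qquad\tilde Q=(Q+\Omega)/\bar\rho.$$

The penalty is convex, has zero gradient at $\beta^*$, and has Hessian at most $\bar\rho-\rho_+$ on $\mathcal B$. Thus $\tilde Q$ satisfies (A1) with constants $\rho,1$, and (A2) with a constant $C$. Let $\pi_U$ be the projection onto $V_U\cap\mathcal B$, and let $\beta(U)$ minimize $\tilde Q$ on that set. Define

$$f(\beta)=\pi_U\beta-\nabla\tilde Q(\pi_U\beta),\qquad\theta(U)=\beta(U)-\nabla\tilde Q(\beta(U)),\qquad\sigma_j(U)=\|\theta_j(U)\|^2.$$

The score $\sigma_j(U)$ measures a fitted coefficient when $j\in U$, and a gradient when $j\notin U$.

**Runs.** Let $M=\lceil(r/\rho)\log n\rceil$ and $j_t=M+1-t$. A *run* consumes $M$ fresh batches, of sizes

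$$n_t=\big\lfloor n/(4(q+1)^{q+1}j_t^2)\big\rfloor.$$

Write $\hat f_t$ for $f$ with $\nabla Q$ replaced by the average gradient over batch $t$.

**Polarization.** For $q\ge1$ and any map $f$, set

$$f[v_1,\dots,v_q]=\frac1{q!}\sum_{\emptyset\ne I\subseteq\{1,\dots,q\}}(-1)^{q-|I|}|I|^q\,f\Big(\frac1{|I|}\sum_{i\in I}v_i\Big).\tag{3}$$

For a polynomial of degree at most $q$, this is its polar form: the unique symmetric multi-affine map that agrees with it on the diagonal [21]. To see this, homogenize the polynomial and apply the usual polarization identity.

**Algorithm 1: Debiased scores for a set $U$**

1. Perform the run $a_t=\hat f_t(a_{t-1})$ from $a_0=0$, and call $a=a_M$ the *anchor*. Let $\Pi$ be the projection onto $\{z\in V_U:\|z-a_U\|\le c_0\}$.
2. The level-$0$ estimate is $a$. To form a level-$\nu$ estimate, compute $q$ estimates $v_1,\dots,v_q$ of level $\nu-1$, using this anchor and disjoint data. Let $\bar v$ be their mean. Starting from $z_0=a$, perform the run
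$$z_t=\hat f_t[v_1,\dots,v_q]+q\hat f_t[\Pi z_{t-1},a,\dots,a]-q\hat f_t[\bar v,a,\dots,a],\tag{4}$$
and return $z_M$.
3. Let $\hat\theta$ be a level-$q$ estimate. Repeat everything on unused data to obtain an independent copy $\hat\theta'$.
4. Output $\hat\sigma_j(U)=\langle\hat\theta_j,\hat\theta'_j\rangle$ for all $j$.

There are at most $2(q+1)^{q+1}$ runs, so $n$ samples suffice. The constant $c_0$ is fixed in the proof of Lemma 1.

**Algorithm 2: Debiased Group-FoBa**

1. Given $\gamma$, set $U=\emptyset$ and $\gamma_0^2=C_0\psi_1$.
2. Repeat the following round $\lceil3\log_2n\rceil$ times.
   - *Forward step, performed $N$ times:* add the groups $j\notin U$ with $\hat\sigma_j(U)>\eta\gamma_0^2$. If there are more than $k$, add the $k$ highest.
   - *Backward step:* retain only the groups $j\in U$ with $\hat\sigma_j(U)>\gamma_0^2/16$. If there are more than $k$, retain the $k$ highest.
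3. Output $\hat F=\{j\in U:\hat\sigma_j(U)\ge\gamma^2/4\}$.

The constant $C_0$ is fixed after Equation (10). Every call to Algorithm 1 reuses the same samples and batches. Adding and pruning in blocks follows CoSaMP [22].

### 2.2. Theoretical Results

In all three theorems we assume $n\ge Ck(g+\log m)$ with $C$ sufficiently large.

**Theorem 1.** *For every admissible problem with*

$$\gamma^2\ge C\big[(1+\Delta)\psi_1+b\big],$$

*Algorithm 2 is $\gamma$-correct with probability at least $1-m^{-2}$. It uses $O(n\log n)$ single-sample gradients and $O(nd\log n)$ further operations.*

For the lower bounds, assume also that $\rho_-\le1/2$, $\rho_+\ge2$, $K\ge2$, $k\ge2$ and $m\ge\max\{k^3,m_0\}$, where $m_0$ is an absolute constant.

**Theorem 2.**

*(a) If $\gamma^2\ge C(\psi_k+b)$, one selector is $\gamma$-correct with probability at least $1-m^{-2}$ on every admissible problem.*

*(b) If $\gamma^2\le c(\psi_k+b)$, no selector is $\gamma$-correct with probability at least $2/3$ on every admissible problem.*

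*(c) If $\gamma^2\le c(\psi_1+b)$ and $4k\gamma^2\le R^2$, the conclusion of (b) holds even among problems with $\Delta=0$.*

*Parts (b) and (c) use convex, infinitely differentiable losses known to the selector.*

The computational bounds concern a single least squares loss:

$$\ell(\beta;Z)=\tfrac12\|Z-X\beta\|^2,\qquad Z\sim\mathcal N(X\beta^*,I),\qquad(X\beta)_j=\begin{cases}\beta_j,&j<m,\\ \beta_m+\dfrac1{4\sqrt s}\displaystyle\sum_{i<m}\beta_i,&j=m.\end{cases}\tag{5}$$

On vectors with at most $s$ groups, $\|X\beta-\beta\|\le\|\beta\|/4$. Hence (A1)–(A3) hold for every $r$.

The *bipartite planted clique conjecture* [19] is used in the following form. Let $g,m'\to\infty$ be polynomially related, with $\kappa'=o(\sqrt g)$ and $\kappa=o(\sqrt{m'})$. Then no randomized polynomial-time test distinguishes, with advantage bounded away from zero, a uniform $g\times m'$ binary matrix from one with a randomly placed $\kappa'\times\kappa$ all-ones submatrix. We allow algorithms real arithmetic and Gaussian sampling.

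**Theorem 3.** *Consider (5) with $|F^*|\le k$ and $\|\beta^*\|\le1$.*

*(a) Let $D\ge\log m$ and*
$$\gamma^2\le c\,\frac{k\log m}{n}\big(1+\sqrt{g/D}\big).$$
*There is a prior under which $\|\beta_m^*\|=\gamma$, and for which every polynomial $P$ of degree at most $D$ in the data satisfies*
$$|\mathbb E_{\rm prior}P-\mathbb E_0P|\le Cm^{-1/12}\sqrt{\operatorname{Var}_0P}.$$
*Here the subscript $0$ means $\beta^*=0$. For $D\asymp\log m$, the bound on $\gamma^2$ has order $k\psi_1$.*

*(b) Assume the bipartite planted clique conjecture, and let $g,m,n\to\infty$ be polynomially related. If $\gamma^2=o(k\psi_1/\log^{3/2}m)$, no polynomial-time selector is $\gamma$-correct with probability at least $2/3$ for all such $\beta^*$.*

The proofs use four lemmas and some elementary facts.

Call $(U,J)$ *allowed* if $|U|\le s-2k$ and $|J|\le k$. For such a pair,

$$\Omega(\beta(U))\le Q(0)-Q(\beta^*)\le\rho_+R^2/2,$$

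so $\|\beta(U)\|<2R$. Consequently $\nabla\tilde Q(\beta(U))_U=0$ and $f(\theta(U))=\theta(U)$. Moreover,

$$\|\nabla\tilde Q(\beta(U))_J\|\le\|\beta(U)-\beta^*\|\le3R,\qquad\text{so}\qquad\theta(U)_{U\cup J}\in\mathcal B.\tag{6}$$

By (A1), the restriction of $f$ to the coordinates in $U\cup J$ is $(1-\rho)$-Lipschitz. When $r=2$, this follows by mollifying $\tilde Q$.

For a random vector $\xi$, define the norm

$$\|\xi\|_\star=\sup_{\|u\|=1,\ y\ge2}\frac{\|\langle u,\xi\rangle\|_{L^y}}{\sqrt{y/n}+y/n}.$$

It has the following properties.

- **(N1)** If $u$ is independent of $\xi$, then $|\langle u,\xi\rangle|\le3\|u\|\|\xi\|_\star(\sqrt{y/n}+y/n)$ except with probability $\exp(-y)$. This is Markov's inequality.
- **(N2)** By a $1/2$-net, the projection of $\xi$ on a fixed $p$-dimensional space has norm at most $6\|\xi\|_\star(\sqrt{y/n}+y/n)$ except with probability $5^p\exp(-y)$.
- **(N3)** If a matrix $B$ is independent of $\xi$ and $\|B\|\le1$, then $\|B\xi\|_\star\le\|\xi\|_\star$.
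- **(N4)** By Bernstein's inequality, a mean of $n'\le n$ independent centered vectors obeying the bound in (A3) has $\star$-norm at most $Cn/n'$.

Firstly, Lemma 1 splits the estimation error into a part that is small in each fixed direction and a part that is small in norm.

**Lemma 1.** *Fix an allowed pair $(U,J)$ and $x\ge2$, and suppose that $\delta=\sqrt{(sg+x)/n}\le c$. On $V_{U\cup J}$,*

$$\hat\theta=\theta(U)+\xi+e,\qquad\|\xi\|_\star\le C,\qquad\Pr(\|e\|>C\delta^{r-1})\le C\exp(-x).$$

**Proof.** Only coordinates in $U$ feed back into the iterations, so we may restrict all vectors to $V_{U\cup J}$. Write $\theta=\theta(U)$. Since $\delta\le c$, the sample size is large enough that $n/n_t\le Cj_t^2$.

In any run, let $\zeta_t$ be the difference between update $t$ and the same update computed with $f$. Conditionally on the past, (N4) gives $\|\zeta_t\|_\star\le Cj_t^2$. Apply (N2) with $y=2sg+x+j_t$ and sum over $t$. Except with probability $\exp(-x)$,

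$$\|\zeta_t\|\le Cj_t^3\delta\quad\text{for all }t.\tag{7}$$

Since $(1-\rho)^M\le n^{-r}$, the anchor then satisfies

$$\|a-\theta\|\le5R(1-\rho)^M+\sum_t(1-\rho)^{M-t}\|\zeta_t\|\le C\delta.$$

For $r=2$, take $\xi=0$ and the proof is complete. For $r>2$, take $\xi=0$ if the anchor bound fails, and otherwise condition on $a$.

Let $A=Df(a)$, so that $\|A\|\le1-\rho$, and let $P$ be the degree-$q$ Taylor polynomial of $f$ at $a$. Both act only through coordinates in $U$. If $\|(v-a)_U\|\le1$, then (A2) gives $\|f(v)-P(v)\|\le C\|(v-a)_U\|^{r-1}$. By uniqueness of the polar form,

$$P[v_1,\dots,v_q]=\sum_{I\subseteq\{1,\dots,q\}}\frac{D^{|I|}f(a)\big((v_i-a)_{i\in I}\big)}{|I|!\binom q{|I|}}.\tag{8}$$

In particular, $qP[v,a,\dots,a]=qf(a)+A(v-a)$.

We prove by induction that a level-$\nu$ estimate has the stated decomposition with remainder $C\delta^{\min(\nu+1,r-1)}$. Level $0$ is the anchor. For the induction step, write $v_i=\theta+\xi_i+e_i$. These decompositions are independent given $a$. Outside an event of probability $C\exp(-x)$, the bounds on all $e_i$ hold, (N2) gives $\|v_i-\theta\|\le C\delta$, and (7) holds for the new run. We call this the good event.

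On the good event, replacing $f$ by $P$ in (4) and in $\theta=f(\theta)$ gives

$$z_t-\theta=A(\Pi z_{t-1}-\theta)+\Gamma+\zeta_t+\tau_t,\tag{9}$$

where

$$\Gamma=P[v_1,\dots,v_q]-P[\theta,\dots,\theta]-A(\bar v-\theta),\qquad\|\tau_t\|\le C\delta^{r-1}+C_*\|\Pi z_{t-1}-a_U\|^{r-1}.$$

The constant $C_*$ does not depend on $c_0\le1$. Choose $c_0$ so that $C_*c_0^{r-2}\le\rho/2$.

Changing one argument at a time yields $\Gamma=\sum_iB_i(v_i-\theta)$, where $B_i+A/q$ is the linear part of $P[v_1,\dots,v_{i-1},\cdot,\theta,\dots,\theta]$. Thus $B_i$ is independent of $\xi_i$. By (8), $\|B_i\|\le C\delta$ on the good event.

For small $\delta$, the point $\theta_U$ lies in the range of $\Pi$. Therefore (9) implies

$$\|z_t-\theta\|\le(1-\rho/2)\|z_{t-1}-\theta\|+Cj_t^3\delta,$$

and hence $\|z_t-\theta\|\le Cj_t^3\delta$. Also, $\|\Pi z-z_U\|\le c_0^{2-r}\|z-a\|^{r-1}$ for all $z$. We may therefore remove $\Pi$ from (9), replacing $\tau_t$ by a vector $\tau'_t$ of norm at most $C(j_t^3\delta)^{r-1}$.

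Now define, on the whole probability space,

$$\xi=\sum_tA^{M-t}\Big(\zeta_t+\sum_i\mathbf 1_{\{\|B_i\|\le1\}}B_i\xi_i\Big),\qquad e=z_M-\theta-\xi.$$

The triangle inequality and (N3) give $\|\xi\|_\star\le C$. On the good event,

$$e=A^M(a-\theta)+\sum_tA^{M-t}\Big(\sum_iB_ie_i+\tau'_t\Big).$$

Its norm is at most $C\delta\max_i\|e_i\|+C\delta^{r-1}$, which completes the induction. Finally, $q+1\ge r-1$. □

Secondly, Lemma 2 shows why the scores have noise of order $\sqrt g/n$ rather than $g/n$. For a given $U$, write $\sigma(J)=\sum_{j\in J}\sigma_j(U)$, and define $\hat\sigma(J)$ in the same way.

**Lemma 2.** *Under the conditions of Lemma 1, except with probability $C\exp(-x)$,*

$$|\hat\sigma(J)-\sigma(J)|\le\tfrac12\sigma(J)+C\Big(\frac{\sqrt{|J|gx}+x}{n}+b\Big).$$

**Proof.** Restrict both independent decompositions to $J$. Then

$$\hat\sigma(J)-\sigma(J)=\langle\theta_J,\xi+e+\xi'+e'\rangle+\langle\xi,\xi'\rangle+\langle e,\xi'\rangle+\langle\xi,e'\rangle+\langle e,e'\rangle.$$

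Put $\alpha=\sqrt{x/n}+\delta^{r-1}$, so that $\alpha^2\le C(x/n+b)$. By (N1), the first term is at most $C\|\theta_J\|\alpha\le\sigma(J)/2+C\alpha^2$ in absolute value. The last three are at most $C\alpha^2$. By (N2), $\|\xi\|\le C\sqrt{(|J|g+x)/n}$, and by (N1), $|\langle\xi,\xi'\rangle|\le C\|\xi\|\sqrt{x/n}$. Adding these bounds proves the lemma. □

Set $S=F_{\gamma_0}$. At most $m^{i+j}$ pairs have $|U\triangle S|=i$ and $|J|=j$. Apply Lemma 2 to each allowed pair with $j\ge1$, taking $x=C(i+j)\log m$. This is permitted because $i+j\le s$. With probability at least $1-m^{-2}$, all allowed pairs satisfy

$$|\hat\sigma(J)-\sigma(J)|\le\tfrac12\sigma(J)+\lambda\big(|J|+|U\triangle S|\big)+b',\tag{10}$$

where $\lambda=C\psi_1$ and $b'=Cb$. These constants do not depend on $S$. Choose $C_0$ so that $\gamma_0^2\ge5N\lambda/\eta^2$.

The term $|U\triangle S|$ is the cost of reusing the data. Thirdly, Lemma 3 shows that the backward steps keep this cost under control. Put

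$$w=\|\beta^*_{F^*\setminus S}\|^2,\qquad E(U)=\|\beta^*_{S\setminus U}\|^2+\gamma_0^2|U\setminus S|,$$

and note that $E(U)\ge\gamma_0^2|U\triangle S|$.

**Lemma 3.** *On the event (10), a round starting from $U_0$ ends at a set $U'$ with*
$$E(U')\le\tfrac12E(U_0)+C(w+b).$$

**Proof.** Let $\Phi(U)=\tilde Q(\beta(U))-\tilde Q(\beta^*)$. Condition (A1) gives

$$\tfrac\rho2\|\beta(U)-\beta^*\|^2\le\Phi(U)\le\tfrac12(E(U)+w),\tag{11}$$

$$\Phi(U\cup J)\le\Phi(U)-\tfrac12\sigma(J)\quad\text{if }J\cap U=\emptyset,\tag{12}$$

$$\sigma(S\setminus U)\ge2\rho\,(\Phi(U)-w/2).\tag{13}$$

The upper bound in (11) compares $\beta(U)$ with $\beta_U^*$. Inequality (12) takes a unit gradient step on $J$, which stays in $\mathcal B$ by (6). For (13), completing the square in (A1) gives

$$\tilde Q(\beta^*)+w/2\ge\tilde Q(\beta^*_S)\ge\tilde Q(\beta(U))-\sigma(S\setminus U)/(2\rho).$$

Let $U_0,\dots,U_N$ be the sets in the forward phase. Each has at most $(N+1)k\le s-2k$ groups. Put $B=E(U_0)+w+b'/\eta$.

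*Size of the forward steps.* We claim that

$$|U_i\triangle S|\le(4i+1)B/(\eta\gamma_0^2).$$

This holds for $i=0$. Whenever it holds with $i\le N$, we have $\lambda|U_i\triangle S|\le\eta B$, so (10) at $U_i$ becomes

$$|\hat\sigma(J)-\sigma(J)|\le\tfrac12\sigma(J)+\lambda|J|+2\eta B.\tag{14}$$

For the block $J$ that is added, (11) and (12) give $\sigma(J)\le B$. Hence

$$\eta\gamma_0^2|J|\le\tfrac32B+\lambda|J|+2\eta B.$$

It follows that $|J|\le4B/(\eta\gamma_0^2)$, which proves the claim.

*Progress of the forward steps.* Let $Y=S\setminus U_i$, so that $|Y|\le\min\{k,B/\gamma_0^2\}$. The added block maximizes $\hat\sigma(J)-\eta\gamma_0^2|J|$ among blocks of at most $k$ outside groups. Comparing it with $Y$ and using (14),

$$\tfrac32\sigma(J)+2\eta B\ge\tfrac12\sigma(Y)-4\eta B.$$

By (12) and (13),

$$\Phi(U_{i+1})-w/2\le(1-\rho/3)(\Phi(U_i)-w/2)+2\eta B.$$

Thus $\Phi(U_N)\le w/2+7\eta B/\rho$, and (11) gives

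$$H:=\|\beta(U_N)-\beta_S^*\|^2\le4w/\rho+28\eta B/\rho^2.$$

*The backward step.* Let $J_1=U'\setminus S$ and $J_2=(S\cap U_N)\setminus U'$. Comparing $U'$ with $S\cap U_N$ gives

$$\hat\sigma(J_1)-\gamma_0^2|J_1|/16\ge\hat\sigma(J_2)-\gamma_0^2|J_2|/16.$$

We have $\sigma(J_1)\le H$, $\sigma(J_2)\ge\|\beta^*_{J_2}\|^2/2-H$ and $\gamma_0^2|J_2|\le\|\beta^*_{J_2}\|^2$. Since $\lambda\le\gamma_0^2/32$, inequality (14) yields

$$\gamma_0^2|J_1|+\|\beta^*_{J_2}\|^2\le64H+128\eta B.$$

Adding $\|\beta^*_{S\setminus U_N}\|^2\le H$, we obtain

$$E(U')\le260w/\rho+1948\eta B/\rho^2\le260w/\rho+B/2.\qquad\square$$

Fourthly, Lemma 4 describes which collections of weak groups are invisible. Let $1\le\kappa\le m^{1/3}$. Draw a uniform $\kappa$-subset $W$ of $\{1,\dots,m-1\}$ and an independent uniform $\mu\in\{\pm\sqrt{t/(ng)}\}^g$. Under $\mathbb P_1$, given $(W,\mu)$, the samples are Gaussian with covariance $I$, mean $\mu$ on each group in $W$, and mean zero elsewhere. Under $\mathbb P_0$, they are $\mathcal N(0,I)$.

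**Lemma 4.** *The inequality*

$$|\mathbb E_1P-\mathbb E_0P|^2\le\big(\exp(2m^{-1/6})-1\big)\operatorname{Var}_0P$$

*holds (a) for every bounded statistic $P$ if $t\le n\psi_\kappa/(12\kappa)$, and (b) for every polynomial $P$ of degree at most $D$ if $t\le\frac1{12}(1+\sqrt{g/D})\log m$.*

**Proof.** We use the Hermite identity for Gaussian location mixtures [20]. If $\mathbf m,\mathbf m'$ are independent copies of the mean of the whole data vector, the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared norm

$$\Lambda_D=\sum_{i\le D}\mathbb E\langle\mathbf m,\mathbf m'\rangle^i/i!.$$

The case $D=\infty$ gives its full second moment. By Cauchy–Schwarz, it suffices to prove $\Lambda_D\le\exp(2m^{-1/6})$.

Here $\langle\mathbf m,\mathbf m'\rangle=tOG/g$, where $O=|W\cap W'|$ and $G$ is an independent sum of $g$ random signs. Odd moments of $G$ vanish, and its even moments are at most those of $\mathcal N(0,g)$. Consequently,

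$$\Lambda_D\le\Lambda_\infty=\mathbb E\cosh(tO/g)^g\le\mathbb E\exp\big(O\min\{t,t^2\kappa/(2g)\}\big).$$

For finite $D$, put $y=t^2O^2/(2g)$. Since $i!\le(D/2)^i$ for $i\le D/2$, we also have

$$\Lambda_D\le\mathbb E\sum_{i\le D/2}\frac{y^i}{i!}\le\mathbb E\sum_{i\ge0}\frac{(yD/2)^i}{(i!)^2}\le\mathbb E\exp\big(Ot\sqrt{D/g}\big).$$

Under either hypothesis, the relevant quantity is at most $\mathbb E\,m^{O/6}$. Finally, $\mathbb E\binom Oi\le\binom\kappa i(\kappa/(m-1))^i$, so

$$\mathbb E\,m^{O/6}\le\Big(1+\frac{\kappa m^{1/6}}{m-1}\Big)^\kappa\le\exp(2m^{-1/6}).\qquad\square$$

We can now prove the theorems.

**Proof of Theorem 1.** Work on the event (10), and put $\Lambda=\psi_1+w+b$. Since $E(\emptyset)\le R^2\le n^2$, Lemma 3 shows that the final set $U$ has $E(U)\le1/n+C(w+b)\le C\Lambda$. By (10) and (11),

$$\|\beta(U)-\beta^*\|^2\le C\Lambda,\qquad|\hat\sigma_j(U)-\sigma_j(U)|\le\tfrac12\sigma_j(U)+C\Lambda.$$

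The hypothesis gives $\gamma\ge\gamma_0$, so $w\le\Delta\gamma_0^2$. Thus $\gamma^2$ exceeds $\Lambda$ by as large a constant factor as we need.

An inactive group in $U$ has estimated score at most $C\Lambda<\gamma^2/4$. A group in $F_\gamma$ has $\|\beta(U)_j\|\ge0.9\gamma$. It therefore belongs to $U$, and its estimated score is at least $0.4\gamma^2-C\Lambda\ge\gamma^2/4$.

There are $O(\log n)$ calls to Algorithm 1. Each uses $O(n)$ gradients and $O(nd)$ other operations. □

**Proof of Theorem 2.** *Upper bound.* Select $j$ when

$$\min_{|U|\le k}\ \max_{|U'|\le k}\ \hat\sigma_j(U\cup U'\cup\{j\})\ge\gamma^2/4.$$

On every set $F^*\cup U\cup\{j\}$, the population score of $j$ equals $\|\beta_j^*\|^2$. There are at most $m(m+1)^k$ choices of $(U,j)$. By Lemma 2 with $x=Ck\log m$, with probability at least $1-m^{-2}$, all the corresponding errors are at most $\|\beta^*_j\|^2/2+C(\psi_k+b)$. If $j$ is inactive, the choice $U=F^*$ rejects it. If $j\in F_\gamma$, the response $U'=F^*$ accepts it for every $U$. This proves (a).

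For the lower bounds, it suffices to treat each summand separately.

*The term $\psi_1$.* Use the loss $\|Z-\beta\|^2/2$, and apply Lemma 4(a) with $\kappa=1$ and $t=n\gamma^2$. Both hypotheses have $\Delta=0$. A correct selection is empty under $\mathbb P_0$ and nonempty under $\mathbb P_1$. Success probability $2/3$ would make the two expectations of $\mathbf 1_{\{\hat F\ne\emptyset\}}$ differ by at least $1/3$, which is impossible for large $m$.

*The term $\psi_k$.* Use (5), with $\kappa=k-1$ and $t=16sn\gamma^2/\kappa^2$. Set

$$\beta_j^*=\mu\ \ (j\in W),\qquad\beta_m^*=-\frac{\kappa\mu}{4\sqrt s},\tag{15}$$

and let all other groups vanish. Then $\|\beta_m^*\|=\gamma$ and $\|\beta^*\|^2\le C\gamma^2\le1$. However, $(X\beta^*)_m=0$, so the data have law $\mathbb P_1$. For $\gamma^2\le c\psi_k$, Lemma 4(a) gives the same contradiction as before.

*The term $b$.* We adapt the bump construction from functional estimation [10,11]. Put

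$$p=(k-1)g,\qquad R_0=\tfrac14\sqrt{p/n},\qquad h=R_0/800.$$

Consider the nonnegative part of the ball of radius $R_0$ in $V_{\{1,\dots,k-1\}}$. By volume, it contains $L\ge100^p$ points $u_1,\dots,u_L$ that are $4h$-separated. For (b), let $\beta^0=0$. For (c), let $\beta^0$ be a nonnegative vector in this space whose $k-1$ groups all have norm $\gamma$. Set $c_i=\beta^0+u_i$, and fix a unit vector $v$ in group $k$.

Let $\chi$ be a smooth radial function with a fixed profile, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For labels $\varepsilon_i\in\{0,1\}$, define

$$\Psi(\beta)=\tfrac12\|\beta\|^2-\gamma\langle v,\beta\rangle\sum_i\varepsilon_i\,\chi\Big(\frac{\beta-c_i}h\Big),\qquad\ell(\beta;Z)=\Psi(\beta)-\langle Z,\beta\rangle.$$

If $\gamma^2\le cb$, then $\gamma\le c'h^{r-1}$, where $c'$ can be made arbitrarily small. The bumps have disjoint interiors and $\langle v,c_i\rangle=0$. Hence the $j$th derivative of the perturbation has norm at most

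$$C_j\gamma h^{1-j}\le C_jc'h^{r-j}.$$

The case $j=2$ gives convexity and (A1). For $r>2$, the derivative of order $q+1$ changes between $\beta$ and $\beta'$ by at most

$$Cc'h^{r-q-1}\min\{1,\|\beta-\beta'\|/h\}\le Cc'\|\beta-\beta'\|^{r-q-1},$$

so (A2) holds as well.

In problem $i$, let $Z\sim\mathcal N(c_i,I)$. Since $\gamma<h$, the minimizer is $\beta^*=c_i+\varepsilon_i\gamma v$. It has norm at most $R$, and in case (c) it has $\Delta=0$. A correct selector includes group $k$ exactly when $\varepsilon_i=1$.

Let $\mathcal L_i$ be the likelihood ratio of problem $i$ relative to $\mathcal N(\beta^0,I)^{\otimes n}$. Under that reference law, $\mathbb E\mathcal L_i^2\le\exp(p/16)$. The average success probability of any selector is at most

$$\frac12+\frac12\,\mathbb E\Big|\frac1L\sum_i(2\varepsilon_i-1)\mathcal L_i\Big|.$$

Averaged over independent fair labels, the second moment of the normalized sum is at most $\exp(p/16)/L<1/64$. Some fixed labeling therefore limits the average success probability of every selector to $9/16$. □

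**Proof of Theorem 3.** For (a), use the prior (15) and Lemma 4(b). The restriction $D\ge\log m$ ensures that $\|\beta^*\|^2\le C\gamma^2\le1$.

For (b), we use the Gaussianization device of Ma and Wu [17]. Let $\varphi$ be the standard normal density, and put $\alpha^2=c_1/\log(gm)$ for a small absolute constant $c_1$. Let $\varphi_1$ be the density of $\mathcal N(\alpha,1)$ conditioned to be at most $\alpha^{-1}\log(3/2)$. The discarded probability is at most $(gm)^{-2}$, and $\varphi_1\le2\varphi$.

Take a bipartite planted clique instance of size $g\times(m-1)$, with

$$\kappa=k-1=o(\sqrt m),\qquad\kappa'=\Big\lceil\frac{16sn\gamma^2}{\kappa^2\alpha^2}\Big\rceil=o(\sqrt g).$$

Replace each $1$ by a draw from $\varphi_1$, and each $0$ by a draw from $2\varphi-\varphi_1$. Rejection sampling does this efficiently, and a fair bit becomes exactly standard normal. Append a standard normal column, and regard the result as a vector $Y$ with $m$ groups. With independent standard normal vectors $G_1,\dots,G_n$ and their mean $\bar G$, set

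$$Z_i=Y/\sqrt n+G_i-\bar G.$$

Without a planted submatrix, these are samples from (5) with $\beta^*=0$. With one, they are within $o(1)$ in total variation of samples from (5) with parameter (15). Here $W$ is the set of planted columns, and $\mu$ is $\alpha/\sqrt n$ times the indicator of the planted rows. Thus

$$\|\beta^*_m\|^2=\frac{\kappa^2\kappa'\alpha^2}{16sn}\ge\gamma^2,\qquad\|\beta^*\|=o(1).$$

A polynomial-time selector would give the test $\mathbf 1_{\{\hat F\ne\emptyset\}}$ advantage at least $1/3-o(1)$, contrary to the conjecture. □

### 2.3. The Benefit of Debiased Group-FoBa

#### 2.3.1. Comparison with Group-FoBa-OMP

Ranking groups by empirical gradient norms cannot attain $\psi_1$ over our class. Take $k=1$ and $\ell=\|Z-\beta\|^2/2$. Let $Z$ be Gaussian with mean $\beta^*$ and independent coordinates, of variance $4$ in group $2$ and variance $1$ elsewhere. Suppose that only group $1$ is active, with squared norm $\gamma^2\le g/(4n)$. As $g\to\infty$, we have $\|\bar Z_2\|>\|\bar Z_1\|$ with probability tending to one.

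On this objective, Group-FoBa-OMP adds groups in decreasing order of $\|\bar Z_j\|$ and deletes none. It therefore fails for every stopping threshold, and the exact solution of (1) fails too. By contrast, Theorem 1 with $r=3$ gives exact recovery once $\gamma^2\ge C\sqrt{g\log m}/n$, provided $g\ge\log m$ and $n\ge g^2$. The gain in squared signal is of order $\sqrt{g/\log m}$.

#### 2.3.2. Comparison with FoBa for General Convex Functions

The conditions in [1,6] use the gradient at a restricted minimizer of the empirical objective. The comparison in [6] assumes this to be similar to $\nabla Q_n(\beta^*)$, and the experiments in [1] set the threshold from the latter.

Under RSCCs alone, the two cannot be interchanged. In our bump construction with $r=2$, we have $\|\nabla Q_n(\beta^*)\|_{2,\infty}^2=O((g+\log m)/n)$ with high probability. Nevertheless, for $R\ge\sqrt k$, every selector fails at $\gamma^2=ckg/n$. A margin that grows with $k$, as required in [5], is therefore unavoidable in general. Additional smoothness removes it at exactly the rate $b$.

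## 3. Results

This section applies the theorems to three models. Let $Z=(\mathbf x,Y)$ and $R=O(1)$. Assume that $\langle u,\mathbf x\rangle$ is uniformly sub-Gaussian, with second moment bounded below, for unit vectors $u$ with at most $s$ groups. The distribution of $\mathbf x$ is otherwise unknown.

Each model below satisfies (A1)–(A3) for every fixed $r$. Fix $\epsilon>0$, take $r=2+1/\epsilon$, and suppose that

$$n\ge Ck(g+\log m)+(kg)^{1+\epsilon}.$$

Then $b\le1/n$. Algorithm 2 is therefore $\gamma$-correct when $\gamma^2\gtrsim(1+\Delta)\psi_1$, and the exhaustive selector is $\gamma$-correct when $\gamma^2\gtrsim\psi_k$.

### 3.1. Least Squares

Let $Y=\langle\mathbf x,\beta^*\rangle+\varepsilon$, where $\varepsilon$ is sub-Gaussian and $\mathbb E[\mathbf x\varepsilon]=0$. The objective is quadratic, so (A1) and (A2) follow from the design assumptions. Each projection of the gradient is a product of two sub-Gaussian variables, which gives (A3). The noise may be heteroscedastic, and only a bound on its scale is needed.

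### 3.2. Logistic Regression

For a correctly specified logistic model,

$$\nabla^2Q(\beta)=\mathbb E[\omega(\langle\mathbf x,\beta\rangle)\,\mathbf x\mathbf x^\top],$$

where $\omega$ is the logistic density. Its derivatives are bounded, which gives (A2) and the upper RSCC. For a large constant $T$, Cauchy–Schwarz shows that the event $|\langle\mathbf x,\beta\rangle|\le T$ carries at least half of $\mathbb E\langle u,\mathbf x\rangle^2$. This gives the lower RSCC without a ridge term. Finally, $|\langle u,\nabla\ell\rangle|\le|\langle u,\mathbf x\rangle|$ gives (A3).

For $g=1$, we obtain exact recovery at signal strength $C\sqrt{\log m/n}$ from $n\gtrsim k\log m+k^{1+\epsilon}$ samples. The incoherence-free guarantee for generalized linear models in [23] requires $n\gtrsim k^3\log m$. For bias reduction without selection, the ordinary jackknife is shown in [24] to work when $n$ exceeds roughly the $3/2$ power of the dimension.

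### 3.3. A Nonsmooth Loss

Only the population objective needs to be smooth. Take $\ell=|Y-\langle\mathbf x,\beta\rangle|$ in the linear model. Suppose that $\varepsilon$ is integrable and independent of $\mathbf x$, with median zero and a positive bounded density $\omega$ whose derivatives are all bounded. Then

$$\nabla^2Q(\beta)=2\,\mathbb E[\omega(\langle\mathbf x,\beta-\beta^*\rangle)\,\mathbf x\mathbf x^\top],$$

and the argument of Section 3.2 applies.

## 4. Discussion

Under (A1)–(A3) and the stated size conditions, we have determined the minimax signal strength for group selection, both with and without weak groups. When all active groups are strong, a forward–backward algorithm attains the statistical limit in nearly linear time. When weak groups are unrestricted, the same algorithm matches the barrier for polynomials of logarithmic degree. Under bipartite planted clique, it also matches the polynomial-time barrier up to logarithms.

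The lower bounds concern the whole class, and a particular model may be easier. In particular, the masking construction uses the fact that RSCCs are imposed only on $s\asymp k$ groups; its strength falls in proportion to $k/s$ for larger $s$. The algorithm needs the constants of the class, and we have not optimized their effect or tested it numerically. The exact thresholds for $1\ll\Delta\ll k$ remain open.
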